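\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\dsafe}{d_{\mathrm{safe}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{When Can Cooperative Coupling Cause Collisions in Finite-Time Formation Transitions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent finite-time formation protocol combines component-wise fractional-power feedback with diffusive coupling through a positive semi-definite matrix $M$. The coupling dissipates the total disagreement of the swarm, but collisions are decided by the worst pair of agents. This paper studies how much the largest pairwise disagreement of $n$ agents can be amplified, in the worst case over gains and undirected time-varying graphs. In the plane the factor is at most $\sqrt2$ for every $M$. In dimension $d$, for $M$ with distinct eigenvalues, it either tends to $\sqrt d$ or grows at least like a power of $n$, and a rank test decides which. In three dimensions the second case is generic, and suitable positive definite matrices give exponents arbitrarily close to the limit $1/2$. In that case, with a large swarm, a large gain and a fast plan, the range-limited protocol turns an arbitrarily small disagreement into a collision during a maneuver that is safe without coupling. Radial feedback restores the bound $\sqrt d$ for every $M$.
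\end{abstract}

\section{Introduction}
Agents that track a moving formation stay apart, and within communication range, as long as their tracking errors differ by less than the clearance in the plan. For large swarms one would like a tolerance on the initial pairwise disagreement that guarantees this and does not have to be tightened when agents are added or the gain is raised.

Purswani, Agarwal and Tiwari \cite{pat} proposed a finite-time protocol that admits any positive semi-definite coupling matrix $M$. They certified its safety through the Euclidean norm of the stacked disagreement. Their estimate allows the largest pairwise disagreement to grow by a factor $\sqrt{n-1}$, and it depends on $M$ only through its least eigenvalue. For diagonal $M$, the maximum principle excludes growth with $n$. For other matrices, the coupling acts along the eigenvectors of $M$ while the feedback acts along the coordinate axes. This raises the question of whether these two dissipative terms can together concentrate disagreement on one pair of agents.

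Existing works give sufficient conditions for size-independent bounds in nonlinear networks \cite{besselink,xie}. Those of \cite{xie} require smooth dynamics and, for anisotropic coupling, restrict the gain. Aminzare and Sontag \cite{aminzare} allow any gain when the diffusion matrix is diagonal and the agents contract in a diagonally weighted $p$-norm, while the theory of invariant regions \cite{chueh} uses boxes aligned with the eigenvectors of the diffusion matrix. Loss of scalability is known for higher-order consensus \cite{tegling}. In contrast, the agents here are of first order, the network is stable for every size and gain, and the aim is a condition that is both necessary and sufficient. Earlier ideas used in the proofs are credited where they appear.

This paper considers the worst-case amplification $G_n(M)$ over all gains and undirected time-varying graphs. The contributions are as follows.
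\begin{enumerate}
\item We prove $G_n(M)\le\sqrt d$ whenever each coordinate axis lies in the span of two vectors of an orthonormal eigenbasis of $M$. This covers every planar swarm. With radial feedback the bound holds for every $M$.
\item We prove polynomial growth whenever some axis has components in three different eigenspaces, which completes the classification for distinct eigenvalues. The exponent is quadratic in the anisotropy near the identity, and it can approach $1/2$ in $\R^3$.
\item For these matrices in $\R^3$, we construct collisions under the range-limited protocol of \cite{pat}, with a fixed clearance and arbitrarily small initial disagreement. The size, gain and plan depend on that disagreement.
\end{enumerate}

\section{Background and Problem Definition}
Consider $n\ge2$ agents with positions $x_i\in\R^d$, $d\ge2$, prescribed $C^1$ trajectories $x_{d,i}$, and errors $\delta_i=x_i-x_{d,i}$. The protocol of \cite{pat} gives, for $t\ge0$,
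\begin{equation}
\dot\delta_i=-\delta_i-\Phi_\beta(\delta_i)-\sum_{j}w_{ij}M(\delta_i-\delta_j).
\label{eq:dyn}
\end{equation}
Here $M=M\T\succeq0$, $0<\beta<1$ is fixed, and $\Phi_\beta$ applies $\varphi(y)=\sign(y)|y|^\beta$ to each coordinate. In the \emph{range-limited protocol},
\begin{equation}
w_{ij}=w(\norm{x_i-x_j}),\qquad w(r)=(r^\nu+\varepsilon_w)^{-1},
\label{eq:weights}
\end{equation}
if $\norm{x_i-x_j}\le R_c$, and $w_{ij}=0$ otherwise, with $\nu\ge1$ and $\varepsilon_w>0$.

A \emph{solution} is a locally absolutely continuous curve that satisfies \eqref{eq:dyn} at almost every time for some weights $w_{ij}(t)=w_{ji}(t)\ge0$. Every Filippov solution of the range-limited protocol is of this kind. The map $\Phi_\beta$ is monotone, and $\sum_i\norm{\delta_i}^2$ is non-increasing along solutions.

For a safety distance $0<\dsafe<R_c$ and a connected spanning graph $\mathcal H$, the geometric margin of the plan is
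\[
\begin{aligned}
s(t)=\min\Big\{&\min_{i\ne j}\norm{x_{d,i}-x_{d,j}}-\dsafe,\\
&R_c-\max_{(i,j)\in\mathcal H}\norm{x_{d,i}-x_{d,j}}\Big\}.
\end{aligned}
\]
Define the largest pairwise disagreement and its amplification by
\[
D(t)=\max_{i,j}\norm{\delta_i(t)-\delta_j(t)},\qquad
G_n(M)=\sup\frac{D(t)}{D(0)},
\]
where the supremum is over $t\ge0$ and all solutions with $n$ agents and $D(0)>0$. Actual and planned distances differ by at most $D(t)$. Hence $D(t)<s(t)$ excludes collisions and preserves $\mathcal H$.

The quantity $G_n$ is unchanged when $M$ is multiplied by a positive gain. It is non-decreasing in $n$, since an isolated copy of an agent can be added. Let $\boldsymbol\eta$ stack the deviations of the errors from their mean. By \cite{pat}, $D(t)\le\sqrt2\norm{\boldsymbol\eta(0)}$. Since $2\norm{\boldsymbol\eta}^2=\frac1n\sum_{i,j}\norm{\delta_i-\delta_j}^2$, this gives
\begin{equation}
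G_n(M)\le\sqrt{n-1}.
\label{eq:old}
\end{equation}

Let $e_1,\dots,e_d$ be the coordinate vectors. Two alternative hypotheses will be used.

\begin{assumption}
\label{as:two}
$M$ has an orthonormal eigenbasis such that every $e_k$ is a combination of at most two of its vectors.
\end{assumption}

\begin{assumption}
\label{as:three}
For some $k$, the vectors $e_k,Me_k,M^2e_k$ are linearly independent. Equivalently, $e_k$ has nonzero components in at least three different eigenspaces of $M$. The coordinates are then numbered so that $k=1$.
\end{assumption}

Assumption~\ref{as:two} always holds for $d=2$. If $M$ has distinct eigenvalues, exactly one of the assumptions holds. For $d\ge3$, Assumption~\ref{as:three} holds on an open dense set of matrices.

\noindent\textbf{Problem statement:} The aim is to

\noindent(i) decide for which $M$ the amplification is bounded in $n$;

\noindent(ii) quantify its growth otherwise; and

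\noindent(iii) determine whether this growth can cause collisions under the range-limited protocol.

\section{Upper Bounds on Pairwise Disagreement}
This section follows the smallest box that contains all errors and is aligned with the eigenvectors of $M$. Individual sides of this box may grow, but under Assumption~\ref{as:two} its diagonal does not.

Fix an orthonormal eigenbasis $q_1,\dots,q_d$, and put
\[
b_a=\max_iq_a\T\delta_i-\min_iq_a\T\delta_i,\qquad B=\Big(\sum_ab_a^2\Big)^{1/2}.
\]
Then $D\le B\le\sqrt d\,D$. Let agents $i_a$ and $j_a$ attain the maximum and the minimum at the time considered.

\begin{lemma}[Box inequality]
\label{lem:box}
Every solution satisfies $B\dot B\le-B^2-S$ almost everywhere, where
\begin{equation}
S=\sum_ab_a\,q_a\T\big(\Phi_\beta(\delta_{i_a})-\Phi_\beta(\delta_{j_a})\big).
\label{eq:S}
\end{equation}
In particular, for every $M\succeq0$,
\begin{equation}
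D(t)^{1-\beta}\le\big(\sqrt d\,D(0)\big)^{1-\beta}+2d\,t.
\label{eq:holder}
\end{equation}
\end{lemma}

\begin{proof}
For almost every $t$, $\dot b_a=q_a\T(\dot\delta_{i_a}-\dot\delta_{j_a})$. Since $q_a\T M$ is a nonnegative multiple of $q_a\T$, the coupling cannot raise the maximum or lower the minimum. Multiplying by $b_a$ and summing gives the first claim. From $|\varphi(y)-\varphi(y')|\le2|y-y'|^\beta$ we obtain $|S|\le2dB^{1+\beta}$. Thus $\dot B\le2dB^\beta$ whenever $B>0$, which yields \eqref{eq:holder}.
\end{proof}

\begin{theorem}[Size-independent contraction]
\label{thm:two}
Under Assumption~\ref{as:two}, with $B$ formed in that eigenbasis, every solution satisfies
\begin{equation}
D(t)\le B(t)\le e^{-t}B(0)\le\sqrt d\,e^{-t}D(0).
\label{eq:contract}
\end{equation}
\end{theorem}

\begin{proof}
It suffices to show $S\ge0$. Write $S=\sum_kS_k$, where
\[
S_k=\sum_ab_a\,(q_a\T e_k)\big(\varphi(e_k\T\delta_{i_a})-\varphi(e_k\T\delta_{j_a})\big).
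\]
Fix $k$. Reversing $q_a$ interchanges $i_a$ and $j_a$ and leaves $S_k$ unchanged. After renumbering, we may therefore assume $e_k=c_1q_1+c_2q_2$ with $c_1,c_2\ge0$. Put
\[
A_a=c_ab_a,\qquad L=c_1\min_iq_1\T\delta_i+c_2\min_iq_2\T\delta_i.
\]
Since every error lies in the box,
\[
\begin{aligned}
e_k\T\delta_{i_1}&\ge L+A_1,& e_k\T\delta_{j_1}&\le L+A_2,\\
e_k\T\delta_{i_2}&\ge L+A_2,& e_k\T\delta_{j_2}&\le L+A_1.
\end{aligned}
\]
As $\varphi$ is increasing,
\[
S_k\ge(A_1-A_2)\big(\varphi(L+A_1)-\varphi(L+A_2)\big)\ge0.\qedhere
\]
\end{proof}

\begin{corollary}[Certificate for all sizes and gains]
\label{cor:cert}
Under Assumption~\ref{as:two}, if $s(t)>\sqrt d\,e^{-t}D(0)$ for all $t\ge0$, then all agents remain more than $\dsafe$ apart and all edges of $\mathcal H$ remain within range.
\end{corollary}

\begin{proof}
By \eqref{eq:contract}, $D(t)<s(t)$ for all $t\ge0$.
\end{proof}

\subsection{Radial Feedback}
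Direction-preserving nonlinearities are a known alternative to component-wise ones \cite{wei}. Here they remove the restriction on $M$.

\begin{theorem}[Contraction under radial feedback]
\label{thm:radial}
Replace $\Phi_\beta$ in \eqref{eq:dyn} by $F(z)=\norm z^{\beta-1}z$, with $F(0)=0$. Then \eqref{eq:contract} holds for every $M\succeq0$ and every $d$.
\end{theorem}

\begin{proof}
Again it suffices to show $S\ge0$, now with $F$ in \eqref{eq:S}. Since $F$ commutes with orthogonal maps, we work in eigen-coordinates. Let $[l_a,U_a]$ be the range of coordinate $a$, oriented so that $U_a\ge|l_a|$, and put $L_a=\max\{l_a,0\}$. Every agent satisfies $\norm L\le\norm{\delta_i}\le\norm U$. Because $\beta<1$,
\[
F_a(\delta_{i_a})\ge F_a(U),\qquad F_a(\delta_{j_a})\le F_a(L).
\]
If $l_a>0$, then $b_a=U_a-L_a$. Otherwise $b_a\ge U_a-L_a$ and $F_a(U)-F_a(L)\ge0$. Hence $S\ge(U-L)\T(F(U)-F(L))$. This is nonnegative because $F$ is the gradient of the convex function $\norm z^{1+\beta}/(1+\beta)$.
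\end{proof}

\begin{remark}
The settling-time bound of \cite{pat} is retained under this change. Its proof needs only that the feedback dissipates at least $(\sum_i\norm{\delta_i}^2)^{(1+\beta)/2}$, and $\sum_i\norm{\delta_i}^{1+\beta}$ is at least this large. The rest of the paper concerns $\Phi_\beta$.
\end{remark}

\subsection{General Coupling Matrices}
The next bound adapts the $L^p$-dissipativity criterion of Cialdea and Maz'ya \cite{cialdea} to graphs. The range of $p$ is theirs.

\begin{lemma}[Condition-number bound]
\label{lem:upper}
If $M\succ0$ has condition number $\kappa$, then
\[
G_n(M)\le2n^{\vartheta},\qquad \vartheta=\frac12-\frac{\sqrt\kappa}{1+\kappa}=\frac{(\sqrt\kappa-1)^2}{2(1+\kappa)}.
\]
\end{lemma}

\begin{proof}
Take $2<p<\infty$ with $1/p\ge\vartheta$, and let $J(y)=\norm y^{p-2}y$. Its Jacobian is $\norm y^{p-2}(I+(p-2)\omega\omega\T)$, where $\omega=y/\norm y$. For every $h\in\R^d$,
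\[
\begin{aligned}
&h\T Mh+(p-2)(\omega\T h)(\omega\T Mh)\\
&\qquad\ge\tfrac p2\,h\T Mh-\tfrac{p-2}2\norm h\norm{Mh}\ge0.
\end{aligned}
\]
The first step uses $2(\omega\T h)(\omega\T h')\ge h\T h'-\norm h\norm{h'}$. The second uses the Kantorovich inequality $h\T Mh\ge\frac{2\sqrt\kappa}{1+\kappa}\norm h\norm{Mh}$. Integration along a segment gives $(J(y)-J(y'))\T M(y-y')\ge0$.

Let $\dot\zeta=-\zeta-\Phi_\beta(\zeta)$ with $\zeta(0)=\delta_1(0)$, and put $y_i=\delta_i-\zeta$. By the last inequality, symmetry of the weights and monotonicity of $\Phi_\beta$, the sum $\sum_i\norm{y_i}^p$ is non-increasing. Hence $D(t)\le2n^{1/p}D(0)$. Let $1/p$ decrease to $\vartheta$.
\end{proof}

\section{Polynomial Amplification of Disagreement}
The lower bounds use three operations on a list of states $z=(z_1,\dots,z_n)$. An \emph{exchange} with parameter $\tau\ge0$ replaces two states $z_i,z_j$ by
\begin{equation}
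\frac{z_i+z_j}2\pm E\,\frac{z_i-z_j}2,\qquad E=e^{-\tau M}.
\label{eq:exchange}
\end{equation}
A \emph{flight} lets every state follow $\dot z_i=-z_i-\Phi_\beta(z_i)$ for a given duration. A \emph{projection} multiplies every state by $P=I-e_1e_1\T$. All three are non-expansive in the stacked Euclidean norm.

A \emph{linear schedule} is a finite sequence of exchanges and projections. A \emph{timed schedule} is a finite sequence of exchanges and flights, and its duration is the total flight time. The two are linked because, near the plane $e_1^\perp$, finite-time feedback acts as a fast projection. Let $Z=\{0\}\times[1,2]^{d-1}$.

\begin{lemma}[Reduction to linear schedules]
\label{lem:reduce}
For each linear schedule $\mathcal S$ on $n$ agents there are $C,r_1>0$ with the following property. Let $0<r\le r_1$, $\zeta\in Z$ and $\max_i\norm{z_i}\le1$. Replace each projection by a flight of duration $(r\sqrt n)^{1-\beta}/(1-\beta)$. The resulting timed schedule takes the states $\zeta+rz_i$ to within $Cr^{2-\beta}$ of $\zeta'+r(\mathcal Sz)_i$, where $\norm{\zeta'-\zeta}\le Cr^{1-\beta}$. After each flight all states lie in $e_1^\perp$. Consequently,
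\begin{equation}
\diam(\mathcal Sz)\le G_n(M)\diam(z).
\label{eq:reduce}
\end{equation}
\end{lemma}

\begin{proof}
Let the base point $\zeta$ follow the flights, and call its final value $\zeta'$. Its first coordinate stays zero. By non-expansiveness, every state stays within $r\sqrt n$ of the base point. Each flight is therefore long enough to bring all first coordinates to zero. For small $r$, the other coordinates remain in $[1/2,3]$, where the vector field is Lipschitz. Their offsets from the base point thus change by $O(r^{2-\beta})$ during a flight. Exchanges act on the offsets exactly by \eqref{eq:exchange}. Adding the finitely many errors proves the first claims.

A flight is a solution with zero weights. An exchange is the limit, as $h\to0$, of solutions on an interval of length $h$ with the single weight $w_{ij}=\tau/(2h)$, since the bounded local feedback contributes $O(h)$. Hence timed schedules are limits of solutions. Letting $r\to0$ gives \eqref{eq:reduce}.
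\end{proof}

Let $W\ne\{0\}$ be a subspace of $\R^d$ with closed unit ball $\mathbb B$, and let $\lambda>1$. A linear schedule $\mathcal S$ on $N$ agents is \emph{$\lambda$-expanding on $W$} if it maps $W^N$ into itself and, for every unit $u\in W$, there are $z\in\mathbb B^N$ and $i$ with $u\T(\mathcal Sz)_i\ge\lambda$.

\begin{lemma}[Iteration]
\label{lem:iterate}
Let $\mathcal S$ be such a schedule, and let $K_0\subset W$ be compact with $\conv K_0\supseteq\varrho\mathbb B$. For every $l$, some linear schedule on $N^l$ agents starting in $K_0$ produces a state of norm at least $\varrho\lambda^l$. Moreover,
\[
G_n(M)\ge\frac{n^\alpha}{2\lambda},\qquad\alpha=\frac{\ln\lambda}{\ln N}.
\]
\end{lemma}

\begin{proof}
Define $K_{l+1}=\{(\mathcal Sz)_i:z\in K_l^N,\ 1\le i\le N\}$. By linearity, $\conv K_{l+1}$ contains $(\mathcal Sz)_i$ for all $z\in(\conv K_l)^N$. Comparing support functions gives, by induction, $\conv K_l\supseteq\varrho\lambda^l\mathbb B$. Thus $K_l$ has a point of norm at least $\varrho\lambda^l$.

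Every point of $K_{l+1}$ is produced by running $N$ schedules of level $l$ on disjoint sets of agents and then applying $\mathcal S$ to their outputs. These schedules contain equally many projections, so the projections can be performed simultaneously. This proves the first claim.

Now take $K_0=\mathbb B$ and add an idle agent at the origin. By \eqref{eq:reduce}, $G_{N^l+1}\ge\lambda^l/2$. Monotonicity in $n$ completes the proof.
\end{proof}

\subsection{Classification of Coupling Matrices}
Exchanges alone can assemble a state whose eigen-components come from different agents. The swarm can therefore approach the corners of its own bounding box, in analogy with the wrapping effect of interval arithmetic \cite{moore}.

For non-scalar $M$, write $M=\sum_a\mu_a\Pi_a$ with distinct $\mu_a$ and spectral projectors $\Pi_a$. Put $p_a=(1-e^{-\mu_a})/2$ and $\gamma=\min_{a\ne b}|p_a-p_b|$.

\begin{lemma}[Selection of eigen-components]
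\label{lem:select}
For each $j\ge1$ there are a sequence of exchanges on $2^j$ agents and a labelling of the agents by the indices $a$ with the following property. If the agents labelled $a$ start at $y_a$, where $\norm{y_a}\le1$, then a designated agent ends within $2d/(j\gamma^2)$ of $\sum_a\Pi_ay_a$.
\end{lemma}

\begin{proof}
Index the agents by $\omega\in\{0,1\}^j$, and let $|\omega|$ count the ones. In round $l=1,\dots,j$, apply an exchange with $\tau=1$ to every pair differing only in bit $l$. Since $(I-E)/2=\sum_ap_a\Pi_a$, agent $0$ ends at
\[
\sum_a\Pi_a\sum_\omega p_a^{|\omega|}(1-p_a)^{j-|\omega|}z_\omega.
\]
Label $\omega$ by an index $a$ for which $p_a$ is closest to $|\omega|/j$. If the bits are independent with mean $p_a$, Chebyshev's inequality shows that the label differs from $a$ with probability at most $1/(j\gamma^2)$. Hence the inner sum is within $2/(j\gamma^2)$ of $y_a$.
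\end{proof}

\begin{theorem}[Polynomial growth]
\label{thm:three}
Under Assumption~\ref{as:three} there are $c,\alpha>0$ such that $G_n(M)\ge cn^\alpha$ for all $n\ge2$. There are also $c_1,c_2>0$, depending on $M$, such that for all $0<\varepsilon\le1$ and $n\ge2$,
\begin{equation}
c\,n^{c_1\varepsilon^2}\le G_n(I+\varepsilon M)\le2n^{c_2\varepsilon^2}.
\label{eq:quadratic}
\end{equation}
\end{theorem}

\begin{proof}
Keep only the indices $a$ with $\Pi_ae_1\ne0$, of which there are at least three. Put $q_a=\Pi_ae_1/\norm{\Pi_ae_1}$, $V=\operatorname{span}\{q_a\}$ and $W=V\cap e_1^\perp$. The space $V$ contains $e_1$ and is invariant under $M$ and $P$.

For $a\ne b$, the vectors $Pq_a$ and $Pq_b$ are independent, since otherwise $e_1\in\operatorname{span}\{q_a,q_b\}$. A unit vector $u=\sum_au_aq_a\in W$ has at least two nonzero coefficients, since no $q_a$ is orthogonal to $e_1$. The strict triangle inequality therefore gives
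\begin{equation}
\sum_a|u_a|\norm{Pq_a}>\Big\lVert\sum_au_aPq_a\Big\rVert=1.
\label{eq:strict}
\end{equation}
Let $\lambda_0>1$ be the minimum of the left side over unit $u\in W$.

Let $\mathcal S$ consist of the exchanges of Lemma~\ref{lem:select}, with $j=\lceil4d/((\lambda_0-1)\gamma^2)\rceil$, followed by one projection. It preserves $W^{2^j}$. Given $u$, choose $y_a=\sign(u_a)Pq_a/\norm{Pq_a}$, and $y_a=0$ for the discarded indices. Then $u\T P\sum_a\Pi_ay_a$ equals the left side of \eqref{eq:strict}. Hence $\mathcal S$ is $\lambda$-expanding with $\lambda=(1+\lambda_0)/2$. Lemma~\ref{lem:iterate} applies with $\alpha=\ln\lambda/(j\ln2)$.

Replacing $M$ by $I+\varepsilon M$ leaves $\lambda_0$ unchanged and makes $\gamma$ at least a constant times $\varepsilon$. Thus $j=O(\varepsilon^{-2})$, which gives the lower bound in \eqref{eq:quadratic}. The upper bound follows from Lemma~\ref{lem:upper}.
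\end{proof}

\begin{corollary}[Dichotomy]
\label{cor:dichotomy}
Let $M\succeq0$ have distinct eigenvalues. If Assumption~\ref{as:three} fails, then $G_n(M)\to\sqrt d$ as $n\to\infty$. Otherwise $G_n(M)\ge cn^\alpha$ with $c,\alpha>0$. For $d=3$, the bounded case occurs exactly when at most one of $M_{12},M_{13},M_{23}$ is nonzero.
\end{corollary}

\begin{proof}
The second case is Theorem~\ref{thm:three}. In the first, Theorem~\ref{thm:two} gives $G_n\le\sqrt d$. Apply Lemma~\ref{lem:select} to two disjoint groups, with $y_a=q_a$ and $y_a=-q_a$, where $(q_a)$ is an orthonormal eigenbasis. The initial diameter is at most $2$, and the outputs approach $\pm\sum_aq_a$. By \eqref{eq:reduce}, the limit is $\sqrt d$.

For $d=3$, the condition on the entries says that some $e_k$ is an eigenvector, which implies Assumption~\ref{as:two}. Conversely, suppose that each $e_k$ has exactly two nonzero eigen-coordinates. Orthogonal vectors cannot share exactly one such coordinate, so the three supports coincide. This contradicts the independence of $e_1,e_2,e_3$.
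\end{proof}

\subsection{Sharpness of the Square-Root Bound}
To approach \eqref{eq:old}, disagreement must be concentrated with little dissipation. The proof uses counter-current exchange, by which pairwise averaging nearly swaps the contents of two groups \cite{mishchenko,fritz}. Swaps in two frames are then alternated, as in the Rudin--Shapiro recursion \cite{rudin}.

\begin{theorem}[Exponents near one half]
\label{thm:half}
For $d=3$ and every $\alpha<1/2$, there are $M\succ0$ and $c>0$ such that $G_n(M)\ge cn^\alpha$ for all $n\ge2$.
\end{theorem}

\begin{proof}
Let $W=e_1^\perp$, $f_1=e_2$ and $f_2=(e_2+e_3)/\sqrt2$. \emph{Averaging along $f$} means \eqref{eq:exchange} with $E=I-ff\T$, applied to states in $W$.

\emph{Step 1: Directional averaging.} Let $M$ have eigenvalues $L^2,L,1$ and corresponding eigenvectors
\[
\begin{aligned}
q_1&=\cos\theta\,e_1-\sin\theta\,e_2,\\
q_{2,3}&=(\sin\theta\,e_1+\cos\theta\,e_2\pm e_3)/\sqrt2.
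\end{aligned}
\]
If all states lie in $W$, an exchange followed by a projection acts as \eqref{eq:exchange} with $E=Pe^{-\tau M}|_W$ and leaves the other agents unchanged. Let $L\to\infty$. For $\tau=L^{-1/2}$, this matrix tends to $Pq_3(Pq_3)\T$, which approaches $I-f_2f_2\T$ on $W$ as $\theta\to0$. For $\tau=L^{-3/2}$, it tends to $I-\sin^2\theta\,f_1f_1\T$, whose powers approach $I-f_1f_1\T$. Choose a small $\theta>0$, then the power, and then $L$. In this way one matrix $M$ approximates both averagings to any prescribed accuracy.

\emph{Step 2: Swapping components.} Take two groups of $k$ agents, with common states $y$ and $y'$. Average member $i$ of the first group and member $l$ of the second along $f$, taking the pairs $(i,l)$ in lexicographic order. Suppose first that $f\T y=1$ and $f\T y'=0$. The common $f$-component after meeting $(i,l)$ satisfies
\[
T_{i,l}=\tfrac12(T_{i,l-1}+T_{i-1,l}),\quad T_{i,0}=1,\quad T_{0,l}=0.
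\]
Thus $T_{i,k}=\Pr(X<i)$, where $X$ counts the tails before the $k$th head of a fair coin. Since $X$ has mean $k$ and variance $2k$,
\[
\sum_{i=1}^kT_{i,k}=\mathbb E(k-X)_+=\tfrac12\mathbb E|X-k|\le\tfrac12\sqrt{2k}.
\]
Averaging conserves the total, so $\sum_l(1-T_{k,l})$ has the same value. All terms lie in $[0,1]$. For general $y,y'$, the squared distance from the exact swap of the $f$-components is therefore at most
\[
\sqrt{2k}\,\norm{y-y'}^2\le\sqrt{8/k}\;k\big(\norm y^2+\norm{y'}^2\big).
\]
For $k=128j^4$, the relative error in the stacked norm is at most $1/(2j)$.

\emph{Step 3: Concentration.} Take $2^j$ such groups, indexed by $\omega\in\{0,1\}^j$, with states $z_\omega\in\mathbb B$. In round $l=1,\dots,j$, apply Step~2 to all pairs of groups differing only in bit $l$. Use $f_1$ in odd rounds and $f_2$ in even rounds. With exact swaps, group $0$ would end at
\[
\sum_\omega Q_\omega z_\omega,\qquad Q_\omega=Q^{(j)}_{\omega_j}\cdots Q^{(1)}_{\omega_1},
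\]
where $Q_1^{(l)}=ff\T$ and $Q_0^{(l)}=I-ff\T$ on $W$, for the direction $f$ of round $l$. Consecutive factors project onto lines at $45^\circ$. For a unit $u\in W$, it follows that
\[
\sum_\omega\norm{Q_\omega\T u}=2^{\frac{j-1}2}\big(\norm{Q_0^{(j)}u}+\norm{Q_1^{(j)}u}\big)\ge2^{\frac{j-1}2}.
\]
Choose the $z_\omega$ so that $u\T Q_\omega z_\omega=\norm{Q_\omega\T u}$.

Exact swaps are isometries that keep the states constant within groups, and the actual rounds are non-expansive. The errors of the $j$ rounds therefore add up to at most $\frac12\sqrt{k2^j}$. Some member of group $0$ has error at most $\frac122^{j/2}$, so its $u$-component is at least $(2^{-1/2}-\frac12)2^{j/2}>2^{j/2}/5$.

Only finitely many averagings are used, and their order does not depend on $u$. For large $j$, Step~1 thus provides $M\succ0$ with a linear schedule on $N=128j^42^j$ agents that is $\lambda$-expanding for $\lambda=2^{j/2}/5$. Since $\ln\lambda/\ln N\to1/2$ as $j\to\infty$, Lemma~\ref{lem:iterate} completes the proof.
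\end{proof}

\begin{remark}
By Lemma~\ref{lem:upper}, no single positive definite matrix attains the exponent $1/2$.
\end{remark}

\section{Coupling-Induced Collisions}
The preceding lower bounds use freely chosen weights and infinitesimal disagreement. This section shows that the disagreement can reach a fixed size in a fixed time, and then realizes this growth with the weights \eqref{eq:weights}. Throughout, $d=3$ and Assumption~\ref{as:three} holds, so that $W=e_1^\perp$ in the proof of Theorem~\ref{thm:three}.

\begin{lemma}[Growth to a fixed size]
\label{lem:fixed}
Let $\zeta_0=(0,\frac32,\frac32)\T$. There is $C_1>0$ such that the following holds for all sufficiently small $r_*$ and all $0<r_0<r_*$. Some timed schedule of duration at most $C_1r_*^{1-\beta}$, with initial states in $\{\zeta_0\pm r_0e_2\}$, ends with two agents at a distance in $[2r_*,C_1r_*]$.
\end{lemma}

\begin{proof}
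Fix a unit $u\in W$. Lemma~\ref{lem:select} with inputs $y_a=\pm u$, followed by a projection, approximates each of the vectors $\sum_a\pm u_aPq_a$. These span $W$, because two of the terms are independent. For large $j$, the finite symmetric set $K_0$ of outputs therefore has a disc about the origin in its convex hull. Apply Lemma~\ref{lem:iterate} and add an idle agent at $u$. This gives a linear schedule that starts from states $\pm u$, ends with a projection, and leaves two agents more than $6$ apart. The same schedule and signs work for nearby $u$. By compactness, finitely many schedules serve all unit $u\in W$.

Lemma~\ref{lem:reduce} now gives a constant $C$ such that, for all small $r$, all $\zeta\in Z$ and all unit $u\in W$, a timed schedule of duration at most $Cr^{1-\beta}$ turns copies of $\zeta\pm ru$ into a pair $\zeta'\pm r'u'$. Here $\zeta',u'\in W$, $\norm{u'}=1$, and
\[
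2r\le r'\le Cr,\qquad\norm{\zeta'-\zeta}\le Cr^{1-\beta}.
\]
Start from $\zeta_0\pm r_0e_2$ and repeat until $r'\ge r_*$. The copies needed at each stage are obtained by running identical earlier stages in parallel. Since $r$ at least doubles, the total duration and the total displacement of $\zeta$ are $O(r_*^{1-\beta})$, uniformly in $r_0$. In particular, $\zeta$ stays in $Z$ when $r_*$ is small.
\end{proof}

\begin{theorem}[Collision from arbitrarily small disagreement]
\label{thm:collision}
Let $d=3$, let $M$ satisfy Assumption~\ref{as:three}, and fix $\beta,\nu,\varepsilon_w$ and $0<\dsafe<R_c$. There is $s_*>0$ with the following property. For every $\varepsilon>0$ there are a number of agents, a gain $m$, a $C^1$ plan, a spanning tree $\mathcal H$ and initial errors satisfying
\[
\inf_{t\ge0}s(t)\ge s_*,\quad D(0)\le\varepsilon,\quad\max_i\norm{\delta_i(0)}\le3,
\]
such that every Filippov solution of the range-limited protocol with matrix $mM$ brings two agents closer than $\dsafe$ by time $1$.
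\end{theorem}

\begin{proof}
Choose a spacing $R$ and $\sigma>0$ such that
\[
R-\sigma>\dsafe,\quad R+2\sigma<R_c,\quad\sqrt2R-\sigma>R_c.
\]
Take $s_*=r_*\le\min\{\sigma,\frac12\}$ so small that Lemma~\ref{lem:fixed} applies, $C_1r_*\le\dsafe$, and $t_*:=2C_1r_*^{1-\beta}\le1$. By \eqref{eq:holder}, we may also require that every solution with $D(0)\le2r_*$ satisfies
\begin{equation}
D(t)\le\sigma,\qquad0\le t\le t_*,
\label{eq:apriori}
\end{equation}
for any size and gain. Apply Lemma~\ref{lem:fixed} with $2r_0\le\varepsilon$. Let its schedule have $n$ agents and end with $z_1-z_2=-\ell v$, where $\norm v=1$ and $2r_*\le\ell\le\dsafe$. Choose a unit vector $v'\perp v$.

\emph{Step 1: A planar plan.} Define points $Y_1(t),\dots,Y_n(t)$ in the plane orthogonal to $v'$, starting in a row with spacing $R$. For each operation of the schedule, the points move to a configuration and rest there. For a flight, all distances are at least $2R$ and the rest lasts as long as the flight. For an exchange, the two points concerned are at distance $R$, all other distances are at least $2R$, and the rest lasts $\theta/m$, with $\theta$ chosen below. A last move ends at time $t_f$ with $Y_1-Y_2=(\dsafe+r_*)v$. Afterwards $Y$ is constant.

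Each move takes time $h$ and follows a fixed smooth path with zero end velocities, along which all distances are at least $\dsafe+r_*$. Such paths exist: any two planar configurations are joined by a path of distinct points, and one can dilate, follow the dilated path, and contract.

Define a reference $\xi(t)$ that starts at the initial states of the schedule and is constant during moves. During rests it obeys \eqref{eq:dyn} with matrix $mM$. All its weights vanish, except that $w_{ij}=w(\norm{Y_i-Y_j+\xi_i-\xi_j})$ during an exchange of $i$ and $j$.

In the fast time $mt$, the local feedback during an exchange is $O(1/m)$. In the limit, the mean of the pair is constant and its difference obeys
\[
\Delta'=-2w(\norm{Y_i-Y_j+\Delta})M\Delta.
\]
The solution is $e^{-\tau M}\Delta(0)$, where $\tau$ increases continuously from $0$ to $\infty$ because the weight is bounded below along it. Let $\theta$ be the fast time at which $\tau$ reaches the scheduled value, for the $\Delta(0)$ occurring in the schedule. By continuous dependence, $\xi(t_f)$ tends to the final state of the schedule as $m\to\infty$. It does not depend on $h$. Fix $m$ so that the rests last less than $t_*$ in total and
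\begin{equation}
\norm{\xi_1(t_f)-\xi_2(t_f)+\ell v}<r_*/2.
\label{eq:ref}
\end{equation}
Then $t_f\le t_*$ for small $h$.

\emph{Step 2: A connected swarm.} Replace point $i$ by a column of agents $(i,l)$, $0\le l\le2N$, each with initial error $\xi_i(0)$. Let $g:[0,\infty)\to[0,2]$ be smooth with $g(t)=t$ on $[0,1]$, and prescribe
\[
x_{d,(i,l)}(t)=Y_i\big(\min\{l/N,1\}\,g(t)\big)+lRv'.
\]
Layer $0$ remains the initial row, while the layers $l\ge N$ follow $Y$. Let $\mathcal H$ join consecutive agents in each column and in layer $0$. All planned distances are at least $\dsafe+r_*$. If $N\ge2\max_{i,t}\norm{\dot Y_i}/\sigma$, every edge of $\mathcal H$ has planned length at most $R+\sigma$. Hence $s(t)\ge r_*$ for all $t$.

\emph{Step 3: The top layer follows the reference.} Consider any Filippov solution on $[0,t_f]$. Below, $C$ may depend on $m$ and the schedule, but not on $h$, $N$ or the solution.

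The stacked error norm is non-increasing, so some agent always has error at most $3$. By \eqref{eq:apriori}, all errors are at most $3+\sigma$. Also by \eqref{eq:apriori}, links occur only within a layer or between adjacent layers. Each agent thus has at most $3n$ neighbours, and $\norm{\dot\delta_{(i,l)}}\le C$. Put
\[
\mathcal E_l(t)=\max_{i,\ l'\ge l}\norm{\delta_{(i,l')}(t)-\xi_i(t)}\le C.
\]

During a rest, the planned distance from an agent in a layer $l>N$ to any other agent is either $R$ or at least $\sqrt2R$. By \eqref{eq:apriori}, its neighbours are exactly the adjacent agents of its column and its exchange partner, if any, in the same layer. None of its distances equals $R_c$. The column terms in its equation are at most $C\mathcal E_{l-1}$. The partner term is Lipschitz in the errors, so it differs from that of the reference by at most $C\mathcal E_l$. The local feedback is monotone and cannot increase the distance to $\xi_i$. The moves contribute at most $Ch$ in total. Consequently,
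\[
\mathcal E_l(t)\le Ch+C\int_0^t\mathcal E_{l-1}(t')\,dt',\qquad N<l\le2N.
\]
Iterating, and using $t_f\le1$, gives
\[
\mathcal E_{2N}(t_f)\le Ce^Ch+C^{N+1}/N!.
\]
Choose $h$ small and then $N$ large, so that this is less than $r_*/4$. By \eqref{eq:ref}, the distance between agents $(1,2N)$ and $(2,2N)$ at time $t_f$ is less than
\[
|\dsafe+r_*-\ell|+r_*\le\dsafe.\qedhere
\]
\end{proof}

\begin{remark}
Note that for $\sqrt3\,\varepsilon<s_*$, Corollary~\ref{cor:cert} certifies the same plan and initial errors for every diagonal matrix, including $M=0$. The collision is therefore caused by the coupling. There is no conflict with \cite{pat}, whose certificate constrains the stacked disagreement. The theorem shows that, under Assumption~\ref{as:three} in $\R^3$, this constraint cannot be replaced by a pairwise tolerance that is uniform over sizes, gains and plans with margin $s_*$.
\end{remark}

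\section{Conclusion}
This paper showed that pairwise safety under matrix coupling depends on how the eigenvectors of $M$ lie relative to the feedback axes. Planar swarms admit a certificate that is independent of size and gain for every $M\succeq0$. For matrices with distinct eigenvalues in any dimension, a rank test separates a limiting amplification of $\sqrt d$ from polynomial growth. In three dimensions the growth can come arbitrarily close to the exponent $1/2$ and can cause collisions. Decoupling one of the three axes, or using radial feedback, prevents it. The lower bounds are worst-case statements that use large gains and fast reconfiguration, and they make no claim about typical maneuvers. Matrices with repeated eigenvalues that satisfy neither assumption are not classified here, and the exact exponent for a given matrix remains open.

\end{document}
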